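# Jittered sampling with negatively superadditive dependent gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when random observation times with negatively superadditive dependent gaps of a prescribed law can stay close to the regular grid. Let $\xi$ denote the normalised gap. If $\xi$ has finite variance, the distance to the grid can be kept bounded in probability. For $p>2$, it can be kept bounded in $L^p$ if and only if $\mathbb E[\xi^{p+2}/\log(2+\xi)]<\infty$. This criterion fails for every $p\le 2$, where we determine the threshold up to an iterated logarithm. For negatively associated gaps, in contrast, any such moment bound forces tails of log-normal type or lighter. We apply the results to the least square estimator of a linear trend when the observation times are not recorded.

## 1. Introduction

This paper concerns the observation times in the regression model
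$$Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad \tau_i=t_1+\dots+t_i,\qquad \tau_0=0,\tag{1.1}$$
where $a$ is unknown, $W$ is continuous, and the gaps $t_j$ are positive with mean $1/N$. For fractional Brownian noise, Araya et al. prove consistency of the least square estimator under jittered sampling [2], where $\tau_i$ is a perturbation of $i/N$ of order $1/N$, and under renewal sampling [3]. Bertin, Torres and Viitasaari [4] obtain the rate $1/N$ for any continuous $W$ and negatively superadditive dependent (NSD) gaps. They treat jittered sampling as a separate scheme.

We ask how far the two schemes overlap: *which gap laws admit NSD observation times that form a jittered grid?* Independent gaps with finite variance drift about $\sqrt n$ grid steps after $n$ observations. To prevent this, every long gap must be compensated by short ones. However, negative dependence also prevents short gaps from occurring together, so it limits the speed of the compensation.

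Without a dependence constraint, Wang and Wang [16] construct identically distributed sequences whose centred partial sums are bounded in $L^p$ as soon as the marginal has a moment of order $p+1$. Adams and Rosenblatt [1] obtain the analogous result for coboundaries. These sequences need not be NSD. Koike, Lin and Wang [13] study when a finite vector with constant sum can be negatively dependent, and solve the problem for Gaussian marginals. For two-point laws, the pivotal method of Deville and Tillé [7] and Srinivasan [15] gives bounded centred sums, and Dubhashi, Jonasson and Ranjan [8] show that it is negatively associated (NA). We know of no corresponding result for general marginals.

We show that NSD raises the required number of moments from $p+1$ to $p+2$. Exactly one logarithm can be saved when $p>2$, and at most an iterated logarithm when $p\le2$. Under NA, no finite number of moments is enough. Hence the extension from NA to NSD makes a substantial difference to the available sampling schemes.

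Section 2 contains the assumptions and the main results. Section 3 gives examples, and Section 4 gives the proofs.

## 2. Linear regression model with jittered NSD observation times

Fix a nondegenerate random variable $\xi>0$ with $\mathbb E\xi=1$. We take $t_j=\xi_j/N$ and write
$$Z=\xi-1,\qquad Z_j=\xi_j-1,\qquad S_n=Z_1+\dots+Z_n .$$
Then $\tau_n=n/N+S_n/N$, so $S_n$ is the jitter measured in grid steps.

**Definition 2.1** (Hu [11]). A function $\phi$ on $\mathbb R^n$ is *superadditive* if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. A random vector $X$ is *NSD* if $\mathbb E\phi(X)\le\mathbb E\phi(X^*)$ for every superadditive $\phi$ for which the expectations exist. Here $X^*$ has independent components and the same marginals as $X$.

**Definition 2.2** (see [12]). A random vector is *NA* if any two bounded nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

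A sequence is NSD or NA if all its finite initial segments are. NA implies NSD [6]. Our assumptions on the gaps are the following.

- $(A_1)$ Every $\xi_j$ has the law of $\xi$.
- $(A_2)$ The sequence $(\xi_j)_{j\ge1}$ is NSD.

A sequence satisfying both is called *admissible*. In [4] the jitter takes values in $(-\frac12,\frac12)$, which forces $\xi<2$. To include unbounded gaps, we consider the following properties.

- $(J_0)$ The sequence $(S_n)$ is bounded in probability.
- $(J_p)$, for $p>0$: $\ \sup_n\mathbb E|S_n|^p<\infty$.

Our main results are as follows.

**Theorem 2.3.** *If $\mathbb E\xi^2<\infty$, there is an admissible sequence that satisfies $(J_0)$, and also $(J_p)$ for every $p>0$ with $\mathbb E\xi^{p+2}<\infty$. If $\xi$ is bounded, one can have $|S_n|\le\|\xi\|_\infty$ for all $n$. If $\mathbb P(\xi>x)\asymp x^{-\gamma}$ with $1<\gamma<2$, no admissible sequence satisfies $(J_0)$.*

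**Theorem 2.4.** *Let $p>2$. An admissible sequence satisfying $(J_p)$ exists if and only if*
$$\mathbb E\,\frac{\xi^{p+2}}{\log(2+\xi)}<\infty.\tag{2.1}$$

The restriction $p>2$ cannot be removed.

**Theorem 2.5.** *Let $0<p\le2$. If an admissible sequence satisfies $(J_p)$, then*
$$\mathbb E\,\frac{\xi^{p+2}}{\log\log(3+\xi)}<\infty .$$

**Theorem 2.6.** *If an NA sequence satisfies $(A_1)$ and $(J_p)$ for some $p>0$, then*
$$\limsup_{x\to\infty}\frac{\log\mathbb P(\xi>x)}{(\log x)^2}\le-\frac{p}{2\log2}.$$

If the times $\tau_i$ in (1.1) are not recorded, it is natural to replace them by $i/N$ and use
$$\tilde a_N=\frac{\sum_{i=1}^N(i/N)Y_{\tau_i}}{\sum_{i=1}^N(i/N)^2}.$$
For $a\neq0$, independent gaps then lose the rate $1/N$. Suitable NSD gaps with the same law retain it.

**Corollary 2.7.** *Suppose that $\mathbb E\xi^3<\infty$. There is an admissible sequence for which $N(\tilde a_N-a)$ is bounded in probability for every almost surely continuous $W$. For independent gaps, $\sqrt N(\tilde a_N-a)$ converges in law to $\mathcal N(0,\frac65a^2\operatorname{Var}\xi)$.*

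**Remark 2.8.** In our setting, the moment hypothesis of [4] reads $\mathbb E\xi^{2+r}<\infty$ for some $r>0$. By Theorems 2.3–2.5, it holds exactly when some admissible sequence satisfies $(J_p)$ for some $p>0$.

**Remark 2.9.** The jitter can be made stationary. Under $(J_0)$, the Cesàro averages in $n$ of the laws of $(S_{n+j})_{j\ge0}$ have a weak limit point. It is the law of a stationary sequence $(X_j)$ with $\mathbb E|X_0|^p\le\sup_n\mathbb E|S_n|^p$. The gaps $1+X_j-X_{j-1}$ are admissible, because NSD with fixed marginals is preserved by mixtures and by weak limits [14].

**Remark 2.10.** For $p\le2$, an iterated logarithm separates our necessary and sufficient conditions. We do not close this gap, nor do we obtain an exact criterion for $(J_0)$.

## 3. Examples

**Log-normal gaps.** The marginal law in the simulation study of [4] is given by $\log\xi\sim\mathcal N(-\frac12,1)$. By Theorem 2.3, a single NSD sequence with this marginal satisfies $(J_p)$ for all $p$. Since $\log\mathbb P(\xi>x)\sim-\frac12(\log x)^2$, Theorem 2.6 shows that an NA sequence can satisfy $(J_p)$ only if $p\le\log2$. In particular, $\sup_n\mathbb E|S_n|=\infty$ for every NA sequence with this marginal.

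**Power tails.** The table gives the exact condition under which $(J_p)$ is attainable.

| Order of $\mathbb P(\xi>x)$ | NSD, $0<p\le2$ | NSD, $p>2$ | NA |
|---|---|---|---|
| $x^{-\gamma}$ | $\gamma>p+2$ | $\gamma>p+2$ | never |
| $x^{-p-2}(\log x)^{-\vartheta}$ | $\vartheta>1$ | $\vartheta>0$ | never |

## 4. Proofs

Subsection 4.1 contains the construction and two inequalities used for the necessary conditions. The main results are proved in Subsection 4.2. The letters $c,C$ denote positive constants whose values may change.

### 4.1. Auxiliary results

We use the classical representation of a centred law as a mixture of centred two-point laws, on which [16] also relies. Let $\mu_-$ and $\mu_+$ be the restrictions to $(0,\infty)$ of the laws of $-Z$ and $Z$. A *label* $(\alpha,\beta)$ has law
$$\mathbb P(Z=0)\,\delta_{(0,0)}+\frac{u+v}{\mathbb EZ_+}\,\mu_-(du)\mu_+(dv).$$
A variable that, given the label, is centred with values in $\{-\alpha,\beta\}$ has the law of $Z$. Moreover $\alpha<1$, and for $g\ge0$,
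$$\mathbb E[g(\beta);\beta>1]\le C\,\mathbb E[Zg(Z);Z>1].\tag{4.1}$$

Give the indices $j\ge1$ independent labels $(\alpha_j,\beta_j)$. A *state* is a sequence $y$ with $y_j\in[-\alpha_j,\beta_j]$. To *round* $y_j$ is to replace it by a random endpoint of its interval, with mean $y_j$.

Fix the labels and a superadditive function $\phi$ of finitely many coordinates. Let $\Phi(y)$ be the expectation of $\phi$ after independent rounding of $y$. Then $\Phi$ is affine in each coordinate, and $\partial_i\partial_j\Phi\ge0$ for $i\ne j$. We shall move from the state $0$ to a rounded state without increasing $\mathbb E\Phi$. The first kind of move is standard in dependent rounding (see [5]).

**Lemma 4.1.** *Let $i\ne j$, and let $\chi$ be a centred variable such that $y'=y+\chi(e_i-e_j)$ is a state. Then $\mathbb E\Phi(y')\le\Phi(y)$.*

*Proof.* We have $\mathbb E\Phi(y')=\Phi(y)-\mathbb E\chi^2\,\partial_i\partial_j\Phi(y)$. ∎

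We call this move an *exchange*. To save the logarithm in (2.1), we need a second move that changes many coordinates at once. Fix $\delta\in(0,1)$ such that
$$\mathbb P(\alpha\ge\delta,\ \delta\le\beta\le1/\delta)>0,\tag{4.2}$$
and fix $\kappa\in(0,\frac12)$. For large $s$, put
$$m=\Big\lceil\frac{s^2}{\kappa\log s}\Big\rceil,\qquad r=\lceil s^{1+2\kappa}\rceil.\tag{4.3}$$
Let $B_n$ denote a sum of $n$ independent symmetric signs.

**Lemma 4.2.** *For all sufficiently large $s$, the following holds. If $0\le u\le1/\delta$, and $f$ is convex and piecewise linear on $[-m,m]$ and nonincreasing on $[-m,-s]$, then*
$$\mathbb Ef(u+B_{m-r})\le\mathbb Ef(B_m).$$

*Proof.* The function $f$ is the sum of a nonincreasing convex function and a nonnegative combination of functions $(z-t)_+$ with $t\ge-s$. For the first part, the inequality follows from $u\geq0$ and Jensen's inequality.

Put $c_n(t)=\mathbb E(B_n-t)_+$. It remains to prove $c_{m-r}(t-u)\le c_m(t)$ for $t\ge -s$. The left side is convex in $t$, and the right side is affine between consecutive integers. Hence it suffices to consider integers $t\ge-s-1$. For these,
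$$c_{n+1}(t)-c_n(t)=\tfrac12\mathbb P(B_n=t),\qquad c_{m-r}(t-u)-c_{m-r}(t)\le u\,\mathbb P(B_{m-r}\ge t-u).$$
It is therefore enough to show
$$\frac12\sum_{n=m-r}^{m-1}\mathbb P(B_n=t)\ge\frac1\delta\,\mathbb P(B_{m-r}\ge t-u).\tag{4.4}$$

At least $r/5$ integers $n\in[m-r/2,m)$ have the parity of $t$. For each of them,
$$\mathbb P(B_n\ge t)\ge\mathbb P(B_{m-r}\ge t-u)\,\mathbb P(B_{n-m+r}\ge1/\delta)\ge\tfrac13\mathbb P(B_{m-r}\ge t-u).$$
We claim that also $\mathbb P(B_n=t)\ge s^{-1-\kappa}\mathbb P(B_n\ge t)$. If $|t|\le s+1$, Stirling's formula gives
$$\mathbb P(B_n=t)\ge cn^{-1/2}e^{-t^2/(2n)}\ge s^{-1-\kappa}.$$
If $t>s+1$, the ratio of the masses of $B_n$ at $t'+2$ and at $t'\in[t,n]$ is $(n-t')/(n+t'+2)\le1-s/m$. Hence $\mathbb P(B_n\ge t)\le(m/s)\mathbb P(B_n=t)$, and $m/s\le s$. This proves the claim.

The left side of (4.4) is thus at least $(s^\kappa/30)\,\mathbb P(B_{m-r}\ge t-u)$, which suffices for large $s$. ∎

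An index is a *carrier* if its label satisfies the conditions in (4.2). It is *large* if $\beta>b_0$, where $b_0>1/\delta$ is a sufficiently large constant. A *plan* for a large label consists of a random value $\zeta\in\{-\alpha,\beta\}$ and random *payments* $v_1,\dots,v_T\in[-\delta,\delta]$ such that
$$\zeta+v_1+\dots+v_T=0 .$$
We put $M=\max_{0\le l\le T}|\zeta+v_1+\dots+v_l|$. We use two plans.

**The walk plan.** Run a martingale $(w_l)$ from $w_0=0$ that moves from $w$ to either $(w-\delta)\vee(-\alpha)$ or $(w+\delta)\wedge\beta$. Let $T$ be the hitting time of $\{-\alpha,\beta\}$. Put $\zeta=w_T$ and $v_l=w_{l-1}-w_l$.

**The block plan.** Put $s=\beta/\delta$, $u=\alpha/\delta$ and $\pi=\alpha/(\alpha+\beta)$, and define $m,r$ by (4.3). Call a vector with entries in $[-1,1]$ *extreme* if all its entries but at most one equal $\pm1$.

- With probability $\pi$, put $\zeta=\beta$ and take an extreme vector of length $m$ and sum $-s$.
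- With probability $1-\pi$, put $\zeta=-\alpha$ and take an extreme vector of length $r$ and sum $u$, followed by $m-r$ zeros.

Let $\omega$ be a uniformly random permutation of the chosen vector. Put $T=m$ and $v_l=\delta\omega_l$.

**Lemma 4.3.** *Let $\Psi$ on $[-\alpha,\beta]\times[-1,1]^m$ be affine in each variable, with nonnegative mixed second derivatives. Then the block plan satisfies $\mathbb E\Psi(\zeta,\omega)\le\Psi(0,0)$.*

*Proof.* Symmetrising $\Psi$ in its last $m$ variables changes neither side. Then, on $\{-1,1\}^m$, the functions $\Psi(-\alpha,\cdot)$ and $\Psi(\beta,\cdot)$ are functions $f_0$ and $f_1$ of the sum of the coordinates. Extend $f_0,f_1$ from $\{-m,-m+2,\dots,m\}$ by linear interpolation. The condition on the derivatives shows that both are convex and that $f_1-f_0$ is nondecreasing.

Rounding the arguments of $\Psi$ independently gives
$$\mathbb E\Psi(\zeta,\omega)=\pi f_1(-s)+(1-\pi)\mathbb Ef_0(u+B_{m-r}),$$
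$$\Psi(0,0)=\pi\mathbb Ef_1(B_m)+(1-\pi)\mathbb Ef_0(B_m).$$
Here the exceptional entry of the extreme vector produces exactly the linear interpolation.

Let $h$ be the left derivative of $f_1$ at $-s$. By convexity, $f_1(-s)\le\mathbb Ef_1(B_m)-hs$. On $[-m,-s]$ we have $f_0'\le f_1'\le h$ almost everywhere. Thus Lemma 4.2 applies to $f_0(z)-hz$ and gives
$$\mathbb Ef_0(u+B_{m-r})\le\mathbb Ef_0(B_m)+hu.$$
Since $\pi s=(1-\pi)u$, the terms containing $h$ cancel. ∎

**Lemma 4.4.** *Given a large label, the following bounds hold with constants independent of $b_0$.*

1. *For the walk plan, $M\le1+\beta$ and $\mathbb ET\le C\beta$.*
2. *For the block plan with $p>2$ and $\kappa=(p-2)/(4p)$, we have $T\le C\beta^2/\log\beta$ and $\mathbb EM^p\le C\beta^{p-1}$.*

*Proof.* For the walk plan, $M=\max_l|w_T-w_l|\le\alpha+\beta$. A step whose two possible moves have length $\delta$ has conditional variance $\delta^2$, and the total variance is at most $\alpha\beta$. At any other step, a shortest move ends the walk and has probability at least $\frac12$. Hence $\mathbb ET\le\alpha\beta/\delta^2+2$.

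For the block plan, the bound on $T$ follows from (4.3). By Hoeffding's inequality for sampling without replacement [10], a given partial sum of a uniformly permuted vector in $[-1,1]^k$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2k)}$. By a union bound, the largest such deviation has $p$-th moment at most $C(k\log k)^{p/2}$. We apply this with $k=m$ in the first case of the plan, and with $k=r$ in the second, where the zeros can be ignored. This gives
$$\mathbb EM^p\le C\pi\big(\beta^p+(m\log m)^{p/2}\big)+C(r\log r)^{p/2}.$$
Finally, $\pi\le1/\beta$, $m\log m\le C\beta^2$, and $(1+2\kappa)p/2<p-1$. ∎

We now assign the payments to carriers in last-in-first-out order. The analysis uses time reversal and ladder epochs, as in [9, Chapter XII].

**Proposition 4.5.** *Give all large indices walk plans, or give them all block plans, independently given the labels. Put $T=M=0$ for the other indices. Suppose that $\mathbb ET$ is smaller than the probability in (4.2).*

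*Then there is an admissible sequence that satisfies $(J_0)$, and also $(J_p)$ whenever $\mathbb E[TM^p]<\infty$. If there are no large indices, then $|S_n|\le\|\alpha+\beta\|_\infty$.*

*Proof.* **Step 1: assigning the payments.** Scan the indices in increasing order. A large index is placed on top of a stack. If the stack is nonempty, a carrier receives the next payment of the top index. An index leaves the stack after its last payment. Define a state $y$ by giving each large index its value $\zeta$, each paid carrier its payment, and all other indices the value $0$.

Let $\eta_j=T_j$ if $j$ is large, $\eta_j=-1$ if $j$ is a carrier, and $\eta_j=0$ otherwise. The pairs $(\eta_j,M_j)$ are i.i.d., and $\mathbb E\eta_j<0$. A large index $j$ leaves at the first $l$ with $\eta_j+\dots+\eta_l=0$, which is almost surely finite.

We claim that, given the labels,
$$\mathbb E\Phi(y)\le\Phi(0).\tag{4.5}$$
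For walk plans, generate each step only when its payment is due, and keep each large coordinate at the current position of its walk. Every payment is then an exchange, and the states converge coordinatewise to $y$. Lemma 4.1 and bounded convergence give (4.5).

For block plans, the labels determine which carriers serve which index. The plans are conditionally independent and act on disjoint sets of coordinates. Only finitely many of them affect $\Phi$, so (4.5) follows by applying Lemma 4.3 to each in turn.

**Step 2: the partial sums of $y$.** Put $D_n=y_1+\dots+y_n$. Completed plans contribute zero, so $|D_n|$ is at most the sum of $M_j$ over the indices on the stack after step $n$. These are exactly the $j\le n$ such that $\eta_j+\dots+\eta_l>0$ for all $l\in[j,n]$. Equivalently, $n-j+1$ is a strict ascending ladder epoch of the walk with steps $\eta_n,\eta_{n-1},\dots,\eta_1$.

Hence, for every $n$, $|D_n|$ is stochastically dominated by the sum $Q$ of the marks $M_k$ over all strict ascending ladder epochs $k$ of the walk $U_k=\eta_1+\dots+\eta_k$. Since the drift is negative, the number $H$ of these epochs is geometric. In particular, $Q<\infty$ almost surely.

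Given $H$, these marks are i.i.d. with law proportional to $\nu$, the defective law of the first one. Let $g_0<\infty$ be the expected number of visits of $(U_k)_{k\ge0}$ to $0$. It bounds the expected number of visits to any integer. As $(T_k,M_k)$ is independent of $U_{k-1}$,
$$\int x^p\,\nu(dx)\le\sum_{k\ge1}\mathbb E\big[M_k^p;\,-T_k<U_{k-1}\le0\big]\le g_0\,\mathbb E[TM^p].$$
Since $H$ has all moments, $\mathbb E[TM^p]<\infty$ implies $\mathbb EQ^p<\infty$.

**Step 3: rounding.** We finish with a weighted form of the pivotal method [7, 15]. Call a coordinate *free* if it lies in the interior of its interval. Free coordinates of $y$ are not large, so their intervals have length at most $1+b_0$.

Scan the indices again. Whenever the current coordinate and an earlier one are both free, make the exchange between them in which $\chi$ takes its two extreme feasible values. At least one of the two then ceases to be free. Thus, after step $n$, the first $n$ coordinates still sum to $D_n$, and at most one of them can change later.

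During this scan each coordinate is a bounded martingale, so it converges. At most one limit is free, and we round it. Call the resulting state $(Z_j)$. Then
$$|S_n-D_n|\le1+b_0 .$$
Together with Step 2, this proves $(J_0)$ and the assertion on $(J_p)$. If there are no large indices, then $D_n=0$ and the same argument gives $|S_n|\le\|\alpha+\beta\|_\infty$.

Finally, (4.5), Lemma 4.1 and bounded convergence give
$$\mathbb E[\phi(Z_1,\dots,Z_n)\mid\text{labels}]\le\Phi(0)$$
for every superadditive $\phi$. Taking $\phi(z)=\pm z_j$ shows that $Z_j\in\{-\alpha_j,\beta_j\}$ is conditionally centred, which proves $(A_1)$. Averaging over the labels turns $\Phi(0)$ into $\mathbb E\phi(Z_1^*,\dots,Z_n^*)$, which proves $(A_2)$. ∎

For the necessary conditions, recall that the following functions are superadditive:

- a convex function of $\sum_jg_j(z_j)$, where the $g_j$ are nondecreasing;
- a nondecreasing convex function of a monotone superadditive function;
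- a product of nonnegative nonincreasing superadditive functions.

For $I=\{n+1,\dots,n+m\}$, define the *drop*
$$\Delta^+(I)=\max_{0\le k\le m}\big(-Z_{n+1}-\dots-Z_{n+k}\big),$$
and define $\Delta^-(I)$ in the same way, reading $I$ from right to left. Let $d_m(x)$ be the supremum of $\mathbb P(\Delta^\pm(I)>x)$ over both signs and all intervals of length $m$. Put
$$q(x)=\mathbb P(Z>x),\qquad\psi(\lambda)=\mathbb E\min(\lambda^2Z^2,\lambda|Z|).$$

**Lemma 4.6.** *For an admissible sequence and $0<\lambda\le1$, we have $d_m(x)\le4\exp(-\lambda x+m\psi(\lambda))$.*

*Proof.* As a function of the variables, the drop satisfies
$$\Delta(z_1,\dots,z_m)=\big(-z_1+\Delta(z_2,\dots,z_m)\big)_+ .$$
By induction it is nonincreasing and superadditive, and hence so is $e^{\lambda\Delta}$. By $(A_2)$ and Doob's $L^2$ inequality for the submartingale $\exp(-\lambda(Z_1^*+\dots+Z_k^*)/2)$,
$$\mathbb Ee^{\lambda\Delta^\pm(I)}\le4(\mathbb Ee^{-\lambda Z})^m.$$
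Now use Markov's inequality and the bound $e^{-v}\le1-v+\min(v^2,|v|)$, valid for $v\ge-1$. ∎

**Lemma 4.7.** *If an admissible sequence satisfies $(J_0)$, there is a finite random variable $X\ge0$ such that, for all $m\ge1$ and $x>0$,*
$$1-e^{-mq(4x)}\le2\,\mathbb P(X\ge x)+2d_m(x).\tag{4.6}$$
*If it satisfies $(J_p)$ with $p>0$, and $d_{m(x)}(x)=O(x^{-p}(\log x)^{-2})$ for a measurable function $m(x)$, then*
$$\int^\infty x^{p-1}m(x)\,q(4x)\,dx<\infty.\tag{4.7}$$

*Proof.* Let $I=\{n+1,\dots,n+m\}$. By $(A_2)$, the probability that $Z_j\le4x$ for all $j\in I$ is at most $e^{-mq(4x)}$. If some $Z_j$ with $j\in I$ exceeds $4x$ and both drops of $I$ are at most $x$, then $S_{n+m}-S_n>2x$. Hence
$$1-e^{-mq(4x)}\le\mathbb P(|S_n|\ge x)+\mathbb P(|S_{n+m}|\ge x)+2d_m(x).$$
Let the law of $X$ be a weak limit point of the Cesàro averages of the laws of $|S_n|$. Averaging over $n$ and using the portmanteau theorem gives (4.6).

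Under $(J_p)$ we have $\mathbb EX^p<\infty$. With $m=m(x)$, the right side of (4.6) then tends to zero and is integrable against $x^{p-1}dx$ at infinity. This gives (4.7). ∎

### 4.2. Proofs of the main results

**Proof of Theorem 2.3.** Use walk plans. By Lemma 4.4 and (4.1),
$$\mathbb ET\le C\,\mathbb E[Z^2;Z>b_0],\qquad\mathbb E[TM^p]\le C\,\mathbb E\xi^{p+2}.$$
Thus Proposition 4.5 applies for large $b_0$. If $\xi$ is bounded, choose $b_0$ so that no index is large, and note that $\alpha+\beta\le\|\xi\|_\infty$.

Now let $q(x)\asymp x^{-\gamma}$ with $1<\gamma<2$, so that $\psi(\lambda)\le C\lambda^\gamma$. Suppose that $(J_0)$ holds. For $\epsilon>0$, take $m=\lfloor\epsilon x^\gamma\rfloor$ and $\lambda=\epsilon^{-1/\gamma}/x$ in Lemma 4.6 and (4.6). Letting $x\to\infty$ gives
$$1-e^{-c\epsilon}\le C\exp(-\epsilon^{-1/\gamma}),$$
with $c,C$ independent of $\epsilon$. This is false for small $\epsilon$. ∎

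**Proof of Theorem 2.4.** Assume (2.1), and use block plans with $\kappa=(p-2)/(4p)$. By Lemma 4.4 and (4.1),
$$\mathbb ET\le C\,\mathbb E[Z^3;Z>b_0],\qquad\mathbb E[TM^p]\le C\,\mathbb E\Big[\frac{Z^{p+2}}{\log Z};Z>b_0\Big]<\infty.$$
For large $b_0$, Proposition 4.5 gives the required sequence.

We prove the converse for every $p>0$. Suppose that $\mathbb E|Z|^\gamma<\infty$ for some $\gamma\in[1,2]$, so that $\psi(\lambda)\le C\lambda^\gamma$. Take
$$\lambda=\frac{(p+2)\log x}{x},\qquad m(x)=\lfloor cx^\gamma(\log x)^{1-\gamma}\rfloor,$$
with $c$ so small that $m(x)\psi(\lambda)\le\log x$. Lemma 4.6 gives $d_{m(x)}(x)\le4x^{-p-1}$ for large $x$. By (4.7),
$$\mathbb E\big[Z^{p+\gamma}(\log Z)^{1-\gamma};Z>2\big]<\infty .$$
In particular, $\gamma$ can be replaced by $\min(2,\gamma+p/2)$. Starting from $\gamma=1$, we reach $\gamma=2$ in finitely many steps. The last display is then (2.1). ∎

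**Proof of Theorem 2.5.** We improve Lemma 4.6 by using a test function whose expectation under independence is almost $1$.

The preceding proof shows that (2.1) holds. Hence $\sigma^2=\mathbb EZ^2<\infty$ and, for large $y$,
$$q(y)\le Cy^{-p-2}\log y,\qquad\mathbb E(Z-y)_+\le Cy^{-p-1}\log y.\tag{4.8}$$
Put $A_0=16e^{1+\sigma^2}$ and $A=2A_0+8$. For large $x$, set
$$L=\log x,\quad R=L^2,\quad K=\lceil L^6\rceil,\quad\Lambda=544A\log L,\quad\ell=\Big\lfloor\frac{x^2}{\Lambda K}\Big\rfloor,\quad m=K\ell .$$
Since $m\asymp x^2/\log\log x$, by (4.7) it suffices to prove
$$d_m(x)\le Cx^{-p}L^{-3}.\tag{4.9}$$

**Step 1: block sums.** Fix an interval of length $m$ and a direction of reading, and renumber its variables $Z_1,\dots,Z_m$. All drops below are taken in this direction. Divide the interval into $K$ consecutive blocks $I_i$ of length $\ell$, and put
$$V_i=\ell^{-1/2}\sum_{j\in I_i}\min(Z_j,\sqrt\ell),\qquad\mu=-\mathbb EV_i\ge0 .$$
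Let $V^*$ be the corresponding sum of independent variables. As $\ell^{-p/2}\le x^{-p}L^8$, (4.8) gives
$$\mu+\ell q(\sqrt\ell)\le Cx^{-p}L^9.$$
By $(A_2)$ and the bound $e^v\le1+v+v^2$ on $[-1,1]$,
$$\mathbb Ee^{\pm V_i}\le\mathbb Ee^{\pm V^*}\le e^{1+\sigma^2}.\tag{4.10}$$

Outside an event of probability at most $\ell q(\sqrt\ell)$, the variable $\sqrt\ell\,V_i$ is an increment of $(S_n)$. Since $p\le2$, we have $V_i^2\le R^{2-p}|V_i|^p$ on $\{|V_i|\le R\}$. Therefore $(J_p)$ and (4.10) yield
$$\mathbb EV_i^2\le R^2\ell q(\sqrt\ell)+CR^{2-p}\ell^{-p/2}+Ce^{-R/2}\le Cx^{-p}L^{13}.\tag{4.11}$$

**Step 2: a good event.** Let $G$ be the event that $\max_i|V_i|\le R$, every block has drop at most $R\sqrt\ell$, and $\sum_iV_i^2\le AK$. The first two conditions fail with probability at most $CKe^{-R}$, by (4.10) and by Lemma 4.6 with $\lambda=\ell^{-1/2}$.

For the third, let $h(v)=v_+^2$ for $v\le R$ and $h(v)=2Rv-R^2$ for $v>R$. This function is convex, and $0\le h(v)\le\min(v^2,2R|v|)$. By (4.10),
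$$\mathbb Ee^{h(\pm V^*)/(4R)}\le1+\frac{\mathbb E[(V^*)^2e^{|V^*|/2}]}{4R}\le e^{A_0/(4R)}.$$
For either sign, $\exp(\sum_ih(\pm V_i)/(4R))$ is a superadditive function of $Z_1,\dots,Z_m$. Thus
$$\mathbb P\Big(\sum_ih(\pm V_i)>(A_0+4)K\Big)\le e^{-K/R}\le e^{-R}.$$
Since $v^2=h(v)+h(-v)$ for $|v|\le R$, we conclude that $\mathbb P(G^c)\le CKe^{-R}$.

**Step 3: the test function.** Put $\theta=\sqrt{\Lambda/K}/(4A)$, so that $\theta R\le\frac12$. For $n\le K$, define
$$\Pi_n=\prod_{i\le n}(1-\theta V_i)_+,\qquad\Gamma_n=\Pi_n-1+\theta\sum_{i\le n}V_i .$$
The function $\Pi_n$ is superadditive, and
$$\mathbb E(1-\theta V^*)_+=1+\theta\mu+\mathbb E(\theta V^*-1)_+\le1+\mu+Ce^{-2R}.$$
Hence $\mathbb E\Gamma_n\le\mathbb E\Pi_n-1\le Cx^{-p}L^{15}$.

Let $w=\theta\sum_{i\le K}|V_i|$. If $w\le1$, expanding the product gives $|\Gamma_n|\le e^w-1-w\le w^2$. If $w>1$, then $\Gamma_n\ge-1-w$. In both cases $\Gamma_n\ge-2w^2$. By (4.11), $\mathbb Ew^2\le Cx^{-p}L^{25}$, and therefore
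$$\mathbb E(\Gamma_n)_+\le Cx^{-p}L^{25}.\tag{4.12}$$

Suppose that $G$ occurs and that the whole interval has drop greater than $x$. Removing the last incomplete block from a sum that realises the drop, we find $n\le K$ with
$$\sum_{i\le n}V_i\le-\frac{x}{\sqrt\ell}+R\le-\frac12\sqrt{\Lambda K}.$$
Since $\log(1-v)\ge-v-v^2$ for $|v|\le\frac12$,
$$\log\Pi_n\ge\frac\theta2\sqrt{\Lambda K}-\theta^2AK=\frac{\Lambda}{16A}=34\log L .$$
On $G$ we also have $w\le K$, so $\Gamma_n\ge L^{34}/2$. By (4.12), Markov's inequality and a union bound over $n$,
$$d_m(x)\le CKe^{-R}+CKx^{-p}L^{-9}.$$
This proves (4.9). ∎

**Proof of Theorem 2.6.** Write $\Sigma_I=\sum_{j\in I}Z_j$. By $(J_p)$, we have $\mathbb P(|\Sigma_I|\ge y)\le C_0y^{-p}$ for all intervals $I$ and all $y>0$.

Let $x$ be large and put $k=\lceil\log_2(1/q(x))\rceil$. We may assume $q(x)>0$ and $k\le(\log x)^3$, since otherwise the required bound holds at $x$. Let $\mathcal M(y)$ be the expected number of dyadic subintervals $I$ of $\{1,\dots,2^k\}$ with $\Sigma_I\le-y$. Clearly $\mathcal M(y)\le2^{k+1}$.

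With probability at least $1-e^{-1}-C_0(x/2)^{-p}\ge\frac12$, some $Z_j$ with $j\le2^k$ exceeds $x$ while $S_{2^k}\le x/2$. The complement of $\{j\}$ is a disjoint union of $k$ dyadic intervals. Thus
$$\mathcal M(y_0)\ge\tfrac12,\qquad y_0=\frac{x}{2k}.\tag{4.13}$$

Fix $\epsilon\in(0,\frac12)$ and put $b=2/(1-\epsilon)$. Let $y\ge2$, and let $I$ be dyadic with $\Sigma_I\le-y$. Pass repeatedly to a half with the smaller sum, and stop as soon as the other half has sum at most $-\epsilon y/k$. Until then, each step increases the sum by less than $\epsilon y/k$, so the sum remains at most $-(1-\epsilon)y<-1$. Since every $Z_j>-1$, the stopping condition must be met at some step. We obtain two halves $J,J'$ of a dyadic subinterval of $I$ with
$$\Sigma_J\le-y/b,\qquad\Sigma_{J'}\le-\epsilon y/k .$$
For fixed $J$, NA bounds the probability that both events occur by the product of their probabilities. Each $J$ has at most $k$ dyadic ancestors. Hence
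$$\mathcal M(y)\le C_0k^{1+p}(\epsilon y)^{-p}\,\mathcal M(y/b).$$

Iterate this inequality $n=\lfloor\log_by_0\rfloor$ times, starting from (4.13). Since $y_0b^{-i}\ge b^{n-i}$, we get
$$\tfrac12\le2^{k+1}\big(C_0k^{1+p}\epsilon^{-p}\big)^n\,b^{-pn^2/2}.$$
Here $n\sim\log x/\log b$ and $\log k=O(\log\log x)$. It follows that
$$\log\frac1{q(x)}\ge(k-1)\log2\ge\Big(\frac{p}{2\log b}-o(1)\Big)(\log x)^2 .$$
Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Corollary 2.7.** Summation by parts gives
$$N(\tilde a_N-a)\,\frac1{N^3}\sum_{i=1}^Ni^2=\frac a{N^2}\sum_{i=1}^NiS_i+\Big(W_{\tau_N}-\frac1N\sum_{i=0}^{N-1}W_{\tau_i}\Big),$$
and $N^{-3}\sum_{i\le N} i^2\to\frac13$. The last term is at most $2\sup_{s\le\tau_N}|W_s|$ in absolute value. It is bounded in probability because $\mathbb E\tau_N=1$ and $W$ is continuous.

For the sequence of Theorem 2.3, $(J_1)$ holds, so the first term on the right is bounded in $L^1$. For independent gaps, Donsker's theorem shows that $N^{-5/2}\sum_{i\le N} iS_i$ is asymptotically centred normal with variance
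$$\operatorname{Var}\xi\int_0^1\Big(\frac{1-s^2}{2}\Big)^2ds=\frac2{15}\operatorname{Var}\xi .$$
Both assertions follow. ∎
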